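# SELLING A STOCK WITH JUMPS AT THE ULTIMATE MAXIMUM

Claude

*Autonomous unpublished manuscript*

Let the stock price be $Z_t=Z_0e^{X_t}$, where $X$ is a nondeterministic Lévy process for which $\alpha=\log\mathsf Ee^{X_1}$ and $\beta=\log\mathsf Ee^{-X_1}$ are finite. With $M_t=\sup_{s\le t}Z_s$, we solve the optimal prediction problem
$$V_T=\inf_{0\le\tau\le T}\mathsf E\Big(\frac{M_T}{Z_\tau}\Big)$$
over stopping times $\tau$ of $Z$. One should sell at once if $\alpha\le0$, and at time $T$ if $\beta\le0$. If $\alpha,\beta>0$, one should sell when $\log(M_t/Z_t)\ge b(T-t)$, where $b$ is continuous, nondecreasing and uniquely determined by an integral equation. This extends the theorem of du Toit and Peskir for geometric Brownian motion to prices with jumps of both signs. For $\alpha,\beta>0$ we also prove that $b(u)=\alpha u+c+o(1)$ as $u\to\infty$, that $V_T$ is of exact order $e^{\gamma T}$, and that $V_T\sim Ke^{\gamma T}$ outside a lattice case. The constants $c$, $\gamma$ and $K$ are identified. The method also settles the infimum half of a conjecture of Mijatović, Pistorius and Mata on selling before an exponential default time.

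**1. Introduction.** A shareholder who must sell by a date $T$ will afterwards compare the price she obtained with the best price that was on offer. If she measures her regret by the ratio of the two, she faces the problem
$$V_T=\inf_{0\le\tau\le T}\mathsf E\Big(\frac{M_T}{Z_\tau}\Big).\tag{1.1}$$
Optimal prediction of the maximum goes back to [11]. Du Toit and Peskir [9, Theorem 1] solved (1.1) for geometric Brownian motion with drift $\mu$ and volatility $\sigma$. The optimal time is $0$ for $\mu\le0$ and $T$ for $\mu\ge\sigma^2$. In between, it is the first passage time of $M/Z$ over a curve that solves a Volterra equation. Their treatment of the middle case relies on the explicit law of the Brownian maximum.

Several papers have gone beyond this model. Ano and Ivanov [2] studied ratio criteria for stable and generalized hyperbolic log-prices, represented as time-changed Brownian motions. Liu and Privault [13] allowed regime switching, and [3] treats a power loss for stable processes with no negative jumps. The "bang–bang" rule for the reciprocal criterion $\mathsf E(Z_\tau/M_T)$, found in [17] and [9], was extended to skew-symmetric Lévy processes by Allaart [1]; we do not consider that criterion. The closest recent work is by Mijatović, Pistorius and Mata [14]. They solve (1.1) when $T$ is an independent exponential default time and $X$ has no positive jumps, and they conjecture that the restriction on the jumps is unnecessary.

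We solve (1.1) on a fixed horizon for every nondeterministic Lévy process with $\alpha$ and $\beta$ finite (Theorem 1). The excluded cases are degenerate (Remark 2). In the Brownian model $\alpha=\mu$ and $\beta=\sigma^2-\mu$, so the three regimes of [9] are recovered. The main tool is a pair of formulas for the infinitesimal cost of waiting (Lemma 1). When $\alpha,\beta>0$, one shows that this cost is monotone in time and the other that it is monotone in the drawdown, whatever the law of the supremum. Our boundary equation differs from the one in [9]. It is of the type introduced for diffusions by Kruse and Strack [12], and our derivation needs no smooth fit.

For $\alpha,\beta>0$ we then let the horizon grow (Theorem 2). The boundary approaches a straight line, and selling at that line is asymptotically optimal. This rule beats every deterministic selling date by an exponential factor. To our knowledge these results are new even for geometric Brownian motion. There, for $0<\mu<\sigma^2$ and with $p\in(0,1)$ defined by $p(1+p)=2\mu/\sigma^2$, they read
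$$e^{b(u)}\sim\frac{1+p+p^2}{1-p^2}\,e^{\mu u},\qquad V_T\sim\frac{1+p-p^2}{p(1-p^2)}\Big(\frac{1+p+p^2}{1-p^2}\Big)^{1-p}e^{(1-p)\mu T}.\tag{1.2}$$

Section 2 reformulates (1.1), and Section 3 solves it. Long horizons are treated in Section 4 and the default problem of [14] in Section 5.

**2. Formulation of the problem.** Let $X$ be a nondeterministic Lévy process with $X_0=0$, Gaussian variance $\sigma^2\ge0$ and Lévy measure $\nu$. Stopping times refer to its augmented filtration $(\mathcal F_t)$. Put $\psi(\theta)=\log\mathsf Ee^{\theta X_1}$. Our standing assumption is
$$\alpha:=\psi(1)<\infty,\qquad\beta:=\psi(-1)<\infty.\tag{2.1}$$
For $x\ge0$ write
$$S_t=\sup_{s\le t}X_s,\qquad Y^x_t=(x\vee S_t)-X_t,\qquad R_t=\sup_{r,s\le t}|X_r-X_s|.$$
The drawdown $Y^x$ is a Feller process. It is nondecreasing in $x$ and satisfies $x-X_t\le Y_t^x\le x+R_t$.

We have $\mathsf Ee^{R_t}<\infty$. Indeed, once the jumps of modulus greater than one are removed, the range has all exponential moments. The sum of the moduli of the removed jumps is independent of the rest, and its exponential is integrable by (2.1). On bounded time intervals, a multiple of $e^{R_t}$ will serve as the dominating variable in passages to the limit. The letter $A$ denotes a constant that may change from line to line.

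Let $u$ denote the time remaining, and put $G(u,x)=\mathsf Ee^{x\vee S_u}$. By the strong Markov property,
$$V(u,x):=\inf_{\tau\le u}\mathsf Ee^{(x\vee S_u)-X_\tau}=\inf_{\tau\le u}\mathsf EG(u-\tau,Y^x_\tau),\tag{2.2}$$
and $V_T=V(T,0)$.

By the Lévy–Khintchine formula, the measure
$$m(dy)=\sigma^2\delta_0(dy)+(e^y+e^{-y}-2)\,\nu(dy)$$
has total mass $\alpha+\beta>0$. Let $\xi$ have law $m/(\alpha+\beta)$ and let $U$ be uniform on $(0,1)$, with $\xi$, $U$ and $X$ independent. Set
$$\eta=-\log(1-U+Ue^{-\xi}),\qquad\zeta=\log(1-U+Ue^{\xi}).$$

LEMMA 1. *The two expressions*
$$H(u,x)=(\alpha+\beta)e^x\,\mathsf P(S_u+\eta\le x)-\alpha G(u,x),\tag{2.3}$$
$$H(u,x)=\beta G(u,x)-(\alpha+\beta)\,\mathsf E\big(e^{S_u}I(S_u+\zeta>x)\big)\tag{2.4}$$
*define the same function on $\mathbb R_+^2$, continuous except possibly at $(0,0)$. For every stopping time $\tau\le u$,*
$$\mathsf Ee^{(x\vee S_u)-X_\tau}=G(u,x)+\mathsf E\int_0^\tau H(u-t,Y^x_t)\,dt.\tag{2.5}$$

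PROOF. 1. *The two formulas.* Put
$$\pi(x,s,y)=e^x\mathsf P(s+\eta\le x\mid\xi=y),\qquad\hat\pi(x,s,y)=e^s\mathsf P(s+\zeta>x\mid\xi=y).$$
For $y\ne0$, integration over $U$ gives
$$\pi=\frac{e^{(x-y)\vee s}-e^{x\vee s}}{e^{-y}-1},\qquad\hat\pi=\frac{e^{x\vee(s+y)}-e^{x\vee s}}{e^{y}-1}.$$
For $y=0$ we have $\pi=e^xI(s\le x)$ and $\hat\pi=e^sI(s>x)$. In both cases $\pi+\hat\pi=e^{x\vee s}$. Hence (2.3) and (2.4) both equal $\mathsf Eh(x,S_u)$, where
$$h(x,s)=\int\pi(x,s,y)\,m(dy)-\alpha e^{x\vee s}.$$

2\. *Continuity.* We have $0\le\pi\le e^x$, and $\pi$ is continuous off the set $\{x=s,\ y=0\}$. So $h$ is continuous off the diagonal, and everywhere if $\sigma=0$.

If $\sigma>0$ and $u>0$, then $S_u$ has no atoms. Indeed, $S_u>0$ a.s., and for $s>0$ the events $\{\sup_{t\le u}(X_t+\lambda t)=s\}$, $\lambda\in\mathbb R$, are disjoint. By the Cameron–Martin theorem either all or none of them are null, so all are. Since $S$ is a.s. continuous at each fixed time, the continuity of $H$ follows.

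3\. *One time step.* Let $m_\delta(dy)=\delta^{-1}(e^y+e^{-y}-2)\mathsf P(X_\delta\in dy)$. As $\delta\downarrow0$, its Fourier transform tends to $\psi(iz+1)+\psi(iz-1)-2\psi(iz)$, which is the transform of $m$. Thus $m_\delta\to m$ weakly. Since $(e^{-y}-1)(1-e^y)=e^y+e^{-y}-2$,
$$h_\delta(x,s):=\frac1\delta\mathsf E\big(e^{(x-X_\delta)\vee s}(1-e^{X_\delta})\big)=\int\pi(x,s,y)\,m_\delta(dy)-\frac{e^{\alpha\delta}-1}{\delta}e^{x\vee s}.$$
Therefore $|h_\delta|\le Ae^{x\vee s}$ for small $\delta$. Moreover $h_\delta(x_\delta,s_\delta)\to h(x,s)$ whenever $(x_\delta,s_\delta)\to(x,s)$, provided that $\sigma=0$ or $x\ne s$.

4\. *Summation.* Let $\delta=u/n$ and
$$y_k=\big(x\vee\max_{j\le k}X_{j\delta}\big)-X_{k\delta},\qquad s_k=\max_{k\le j\le n}X_{j\delta}-X_{k\delta},\qquad\Lambda_k=e^{y_k\vee s_k}.$$
With $\Delta=X_{(k+1)\delta}-X_{k\delta}$ we have $\Lambda_{k+1}=e^{(y_k-\Delta)\vee s_{k+1}}$ and $\Lambda_k=e^\Delta\Lambda_{k+1}$. As $\mathcal F_{k\delta}$, $\Delta$ and $s_{k+1}$ are independent,
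$$\mathsf E\Lambda_{\lceil\tau/\delta\rceil}=\mathsf E\Lambda_0+\mathsf E\sum_{k<n}\delta\,I(\tau>k\delta)\,h_\delta(y_k,s_{k+1}).$$
Let $n\to\infty$. The first two expectations tend to the corresponding terms of (2.5). For $t\in(0,u)$ and $k=\lfloor t/\delta\rfloor$ we have, almost surely,
$$(y_k,s_{k+1})\to\Big(Y^x_t,\ \sup_{t\le r\le u}X_r-X_t\Big).$$
The second coordinate is independent of $\mathcal F_t$ and distributed as $S_{u-t}$. If $\sigma>0$, it therefore differs a.s. from the first. Step 3 and dominated convergence give (2.5). □

We shall also use a perpetual problem. Its solution by the Wiener–Hopf factorization is known (see [15, 7]), and we include a short proof. For a Lévy process $L$, let $\overline L$ and $\underline L$ be its running supremum and infimum, and let $e_q$ be an independent exponential time of rate $q$. The factorization states that $L_{e_q}-\overline L_{e_q}$ is independent of $\overline L_{e_q}$ and distributed as $\underline L_{e_q}$ [4, Chapter VI].

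LEMMA 2. *Let $q,a_0,a_1>0$ and $g(z)=a_1e^z-a_0$. Define $c$ by $a_1e^c\,\mathsf E\exp(\underline L_{e_q})=a_0$. The infimum of $\mathsf E\int_0^\tau e^{-qt}g(z+L_t)\,dt$ over stopping times $\tau\le\infty$ is attained at $\inf\{t:z+L_t>c\}$ and equals*
$$w(z):=\mathsf E\int_0^\infty e^{-qt}g\big(L_t+\min(z,c-\overline L_t)\big)\,dt=-\frac{a_0}q\,\mathsf E\big(1-e^{z+\overline L_{e_q}-c}\big)^+.\tag{2.6}$$
*Moreover, $w(z)=0$ for $z\ge c$ and $w(z)<0$ for $z<c$.*

PROOF. The factorization gives the equality in (2.6), so $w\le0$ and $w=0$ on $[c,\infty)$. The process $Q^z_t=L_t+\min(z,c-\overline L_t)$ is $z+L$ reflected downwards at $c$. By its strong Markov property,
$$w(z)=\mathsf E\Big(\int_0^\tau e^{-qt}g(Q_t^z)\,dt+e^{-q\tau}w(Q^z_\tau)\Big)\le\mathsf E\int_0^\tau e^{-qt}g(z+L_t)\,dt.$$
Equality holds at the stated passage time, because $Q^z=z+L$ before it and $Q^z=c$ at it. For $z<c$ we have $Q^z\le Q^c$, strictly near time zero, so $w(z)<w(c)=0$. □

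For $|\theta|\le1$, let $\mathsf P^\theta$ be the law under which the path up to time $t$ has density $e^{\theta X_t-\psi(\theta)t}$ with respect to $\mathsf P$. Suppose that $\alpha,\beta>0$. By time reversal,
$$1\le e^{-\alpha u}\mathsf Ee^{S_u}=\mathsf E^1e^{S_u-X_u}\ \uparrow\ C:=\mathsf E^1\exp\Big(-\inf_{t\ge0}X_t\Big)\qquad(u\to\infty).\tag{2.7}$$
Since $\mathsf E^1e^{-X_n}=e^{-\alpha n}$, splitting time into unit intervals gives $C\le\sum_{n\ge0}e^{-\alpha(n+1)}\mathsf Ee^{R_1}<\infty$. In Sections 3 and 4 we use the notation
$$L_t=\alpha t-X_t,\qquad\rho(\theta)=\mathsf E\exp(\theta\underline L_{e_\alpha}),\qquad c=\log\frac{\alpha C}{\beta\rho(1)},\qquad c_0=\log\Big(1+\frac\beta\alpha\Big).\tag{2.8}$$

**3. The infimum problem.** To state the result for $\alpha,\beta>0$, put
$$u_0=\inf\{u>0:H(u,0)<0\}.$$
This is finite by (2.3) and (2.7).

Let $f:[u_0,T]\to\mathbb R_+$ be continuous and let $u\in[u_0,T]$. For $0\le s\le t\le u-u_0$ put $F_{s,t}=\inf_{s\le r\le t}(X_r+f(u-r))$ and
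$$Y^{f,u,x}_t=\max\Big\{x\wedge F_{0,t},\ \sup_{s\le t}(X_s\wedge F_{s,t})\Big\}-X_t.\tag{3.1}$$
This is the drawdown reflected downwards at the curve $f(u-\cdot)$, written by means of the explicit two-sided Skorokhod map (cf. [8]). Define
$$J_f(u,x)=\mathsf E\int_0^{u-u_0}H(u-t,Y^{f,u,x}_t)\,dt.$$

THEOREM 1. *Consider problem (2.2) under assumption (2.1).*

(i) *If $\alpha\le0$, then $\tau\equiv0$ is optimal.*

(ii) *If $\beta\le0$, then $\tau\equiv u$ is optimal.*

(iii) *If $\alpha,\beta>0$, there is a continuous nondecreasing function $b:\mathbb R_+\to\mathbb R_+$ such that, for $u>0$, $V(u,x)=G(u,x)$ exactly when $x\ge b(u)$. The time*
$$\tau_b(u,x)=\inf\{t\in[0,u]:Y^x_t\ge b(u-t)\}\wedge u$$
*is optimal. For $u>0$ we have $b(u)=0$ exactly when $u\le u_0$. Also*
$$b(0)=\inf\Big\{x\ge0:\mathsf P(\eta\le x)\ge\frac\alpha{\alpha+\beta}\Big\},\tag{3.2}$$
$$\alpha u-c_0\le b(u)\le\alpha u+c+c_0.\tag{3.3}$$
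*For $u>u_0$ the value is $V(u,x)=G(u,x)+J_b(u,x)$. For each $T>u_0$, the restriction of $b$ to $[u_0,T]$ is the only continuous function $f\ge0$ satisfying*
$$\mathsf E\int_0^{u-u_0}H\big(u-t,Y_t^{f,u,f(u)}\big)\,dt=0\qquad(u_0<u\le T).\tag{3.4}$$
*In particular, in (1.1) it is optimal to sell as soon as $M_t/Z_t\ge e^{b(T-t)}$, and at time $T$ if this has not happened.*

PROOF. 1. *The extreme regimes.* By (2.3) and (2.4), $-\alpha G\le H\le\beta G$. Together with (2.5), this proves (i) and (ii). Assume from now on that $\alpha,\beta>0$.

2\. *Monotonicity of $H$.* By (2.3), $H$ is nonincreasing in $u$. By (2.4), it is strictly increasing in $x$ provided that $G$ is. For this it suffices that $\mathsf P(S_u<\varepsilon)>0$ for all $u,\varepsilon>0$.

Suppose that $\mathsf P(S_\delta<\varepsilon,X_\delta<0)=0$ for every rational $\delta>0$. Then $X$ stays nonnegative until it exceeds $\varepsilon/2$. By the strong Markov property it stays nonnegative forever, contradicting $\beta>0$. So this probability is positive for some $\delta$, and its $n$th power is a lower bound for $\mathsf P(S_{n\delta}<\varepsilon)$.

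3\. *The stopping set.* By (2.5),
$$W(u,x):=V(u,x)-G(u,x)=\inf_\tau\mathsf E\int_0^{\tau\wedge u}H(u-t,Y^x_t)\,dt\le0.\tag{3.5}$$
The integrand $H(u-t,Y^x_t)I(t<u)$ depends continuously on $(u,x)$ in $L^1(dt\otimes d\mathsf P)$, so $W$ is continuous. Thus the gain and value functions in (2.2) are continuous, and the gain process has an integrable supremum. General theory [16, Section 2] shows that the first entry time into $\{W=0\}$ is optimal. It also shows that $V(u-t,Y_t^x)$ is a submartingale, and a martingale up to that time. By (2.5), the same holds for
$$W(u-t,Y^x_t)+\int_0^tH(u-r,Y_r^x)\,dr.\tag{3.6}$$

By Step 2 and (3.5), $W$ is nondecreasing in $x$ and, as in [9], nonincreasing in $u$. Hence for $u>0$ we have $\{x:W(u,x)=0\}=[b(u),\infty)$, with $b$ nondecreasing and so far possibly infinite.

If $u>0$ and $H(u,x)<0$, a short deterministic wait gives $W(u,x)<0$. Thus $b(u)>0$ for $u>u_0$. On $(0,u_0]\times\mathbb R_+$ we have $H\ge0$, so $b=0$ on $(0,u_0]$.

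Formulas (2.3), (2.4) and (2.7) yield
$$\beta e^x-(\alpha+\beta)Ce^{\alpha u}\le H(u,x)\le(\alpha+\beta)e^x-\alpha e^{\alpha u}.\tag{3.7}$$
The right inequality gives the lower bound in (3.3). The left one gives
$$H(u-t,Y^x_t)\ge e^{\alpha u}e^{-\alpha t}\big(\beta e^{x-\alpha u+L_t}-(\alpha+\beta)C\big).$$
By Lemma 2, $W(u,x)=0$ when $x-\alpha u\ge c+c_0$. This is the upper bound.

4\. *A one-step estimate.* Compare (3.6) at times $\delta$ and $\tau_b\wedge\delta$, using that $W\le0$ and that $W$ vanishes at $\tau_b$. For $(v,y)$ in a bounded set and $\delta\le v$, we obtain
$$0\le\mathsf E\Big(\int_0^\delta H(v-t,Y^y_t)\,dt+W(v-\delta,Y^y_\delta)\Big)-W(v,y)\le A\delta\,\mathsf E\big(e^{R_\delta}I(\tau_b(v,y)<\delta)\big).\tag{3.8}$$

5\. *Continuity of $b$.* Left-continuity follows from monotonicity and the closedness of $\{W=0\}$.

Let $u\ge0$ and $0<x<b(u+)$. The process $Y^x$ needs a positive time to reach $b(u+)$, so $\mathsf P(\tau_b(u+\delta,x)<\delta)\to0$ as $\delta\downarrow0$. By (3.8),
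$$0\ge W(u+\delta,x)=\delta H(u,x)+\mathsf EW(u,Y^x_\delta)+o(\delta).\tag{3.9}$$

Take first $u=0$, and let $x_0$ be the right side of (3.2). By (2.3) and Step 2, $H(0,\cdot)$ is negative below $x_0$ and positive above it. Since $W(0,\cdot)=0$, (3.9) gives $b(0+)\le x_0$. Conversely, $H(v,x)\le H(0,x)<0$ for $x<x_0$, so $b(v)\ge x_0$ for $v>0$. Thus $b(0):=b(0+)$ satisfies (3.2).

Now let $u>0$, and suppose that $b(u)<x'<x<b(u+)$. The left inequality of (3.8) at $(u,x')$ gives
$$0\le\delta H(u,x')+\mathsf EW(u-\delta,Y_\delta^{x'})+o(\delta).\tag{3.10}$$
The difference $W(u-\delta,\cdot)-W(u,\cdot)$ vanishes on $[b(u),\infty)$ and tends to zero uniformly. Since the masses of the measures $m_\delta$ are bounded,
$$\mathsf P(Y_\delta^{x'}<b(u))\le\mathsf P(X_\delta>x'-b(u))=O(\delta).$$
Consequently
$$\mathsf EW(u-\delta,Y^{x'}_\delta)=\mathsf EW(u,Y_\delta^{x'})+o(\delta)\le\mathsf EW(u,Y_\delta^x)+o(\delta).$$
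Now (3.9) and (3.10) imply $H(u,x)\le H(u,x')$, contradicting Step 2.

6\. *The reflected process.* We record four properties of $Y^f=Y^{f,u,x}$.

(a) Directly from (3.1), $0\le Y^f_t\le f(u-t)\wedge Y^x_t$. The process is nondecreasing in $x$ and depends on $x$ only through $Y^f_0=x\wedge f(u)$. It is $1$-Lipschitz in $f$ for the supremum norm.

(b) Let $\tau_f=\inf\{t:Y^x_t\ge f(u-t)\}\wedge(u-u_0)$. For $r<\tau_f$ we have $X_r+f(u-r)>x\vee S_r$. Hence $Y^f_t=Y^x_t\wedge f(u-t)$ for $t\le\tau_f$.

(c) For $s\le r\le t$ we have $F_{s,t}=F_{s,r}\wedge F_{r,t}$, and therefore
$$Y^f_t+X_t=\max\Big\{(Y^f_r+X_r)\wedge F_{r,t},\ \sup_{r\le s\le t}(X_s\wedge F_{s,t})\Big\}.$$
So $Y^f$ is right-continuous. After time $r$ it is given by (3.1), started from $(u-r,Y^f_r)$ and driven by $X_{r+\cdot}-X_r$.

(d) Let $t_k=k\delta$ with $\delta=(u-u_0)/n$. Define $\hat Y$ by (3.1) with the infimum in $F_{s,t}$ restricted to grid points, where $\inf\emptyset=\infty$. By the identity in (c), $\hat Y$ moves as an ordinary drawdown between grid points and is truncated at $f(u-t_k)$ at time $t_k$.

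We claim that $\hat Y_t\to Y^f_t$ as $n\to\infty$ at every continuity point $t>0$ of $X$. Split $[0,t]$ into finitely many intervals of positive length on which $X$ and $f(u-\cdot)$ oscillate by less than $\varepsilon$. For large $n$ each contains a grid point. In $X_s\wedge F_{s,t}$, a time $r$ in the same interval as $s$ satisfies $X_r+f(u-r)\ge X_s-\varepsilon$. Any later $r$, and any $r$ in $F_{0,t}$, may be replaced by a grid point of its own interval at a cost of at most $2\varepsilon$. Hence $0\le\hat Y_t-Y_t^f\le2\varepsilon$.

7\. *The integral equation.* Fix $u>u_0$ and take $f=\lambda b$ in (d), with $0<\lambda\le1$. Let $y_k^-$ and $y_k$ be the values of $\hat Y$ at $t_k$ before and after truncation, with $y_0^-=x$. Apply (3.8) at each $(u-t_k,y_k)$ and sum. Since $W(u_0,\cdot)=0$,
$$\mathsf E\int_0^{u-u_0}H(u-t,\hat Y_t)\,dt=W(u,x)+\sum_{k<n}\mathsf E\big(W(u-t_k,y_k)-W(u-t_k,y_k^-)\big)+\varepsilon_n,$$
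where $\varepsilon_n\ge0$ is the expected sum of the differences estimated in (3.8).

If $\lambda=1$, truncation does not change $W$. Letting $n\to\infty$ gives $J_b\ge W$.

If $\lambda<1$, the sum over $k$ is nonpositive, and we claim that $\varepsilon_n\to0$. Fix $d>0$. Let $u_0+d\le v\le u$ and $y\le\lambda b(v)$. For small $\delta$, uniform continuity of $b$ shows that $\tau_b(v,y)<\delta$ forces
$$R_\delta\ge\tfrac12(1-\lambda)b(u_0+d)>0.$$
These grid points therefore contribute $o(1)$ to $\varepsilon_n$. The others contribute at most $A(d+\delta)$, which proves the claim.

Thus $J_{\lambda b}\le W$, and letting $\lambda\uparrow1$ gives $J_b\le W$ by (a). So $J_b=W$. This is the formula for $V$, and taking $x=b(u)$ gives (3.4).

8\. *Uniqueness.* We use the comparison argument of [12]. Let $f$ solve (3.4). By (a) and Step 2, $J_f\le0$, with $J_f(u,x)=0$ for $x\ge f(u)$. If $u>u_0$ and $x<f(u)$, then $Y^{f,u,x}<Y^{f,u,f(u)}$ near time zero, so $J_f(u,x)<0$.

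For a stopping time $\tau\le u-u_0$, (c) and the strong Markov property give
$$J_f(u,x)=\mathsf E\Big(\int_0^\tau H(u-t,Y^f_t)\,dt+J_f(u-\tau,Y^f_\tau)\Big)\le\mathsf E\int_0^\tau H(u-t,Y_t^x)\,dt.$$
By (b), equality holds for $\tau=\tau_f$. Such stopping times suffice in (3.5), because $H\ge0$ on $(0,u_0]\times\mathbb R_+$. Hence $J_f=W$, and comparing zero sets gives $f=b$. □

REMARK 1 (*The effect of jumps*). For geometric Brownian motion with $0<\mu<\sigma^2$ we have $\eta=0$, so $u_0=b(0)=0$, in agreement with [9]. With jumps, either equality can fail. Suppose that $\sigma=0$ and $\alpha,\beta>0$. If all jumps are negative, then $H(0+,0)=\beta$, so $u_0>0$ and one sells at once on short horizons. If all jumps are positive, then $\eta>0$ and so $b(0)>0$.

REMARK 2 (*The moment assumption*). If $\alpha=\infty$, then $G(u,\cdot)=\infty$ for $u>0$, so only $\tau\equiv T$ can have finite cost. If $\beta=\infty$, only $\tau\equiv0$ can. To see this, let $\Delta$ be the first jump of $X$ below $-1$, occurring at time $t_1$, and let $X'$ be $X$ with this jump removed. The event $\{\tau\ge t_1\}$ has probability $\nu((-\infty,-1))\mathsf E(\tau\wedge t_1)$. It is determined by $(t_1,X')$, which is independent of $\Delta$. On it $M_T/Z_\tau\ge\exp(-\Delta-\sup_{t\le T}X'_t)$, and $\mathsf Ee^{-\Delta}=\infty$.

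**4. The long-horizon problem.** Let $\alpha,\beta>0$ and recall (2.8). The function
$$\kappa(\theta)=\log\mathsf Ee^{\theta L_1}=\alpha\theta+\psi(-\theta)$$
is continuous and strictly convex on $[0,1]$, with $\kappa(0)=0$ and $\kappa(1)=\alpha+\beta$. So there is a unique $p\in(0,1)$ with $\kappa(p)=\alpha$. Put $\mathsf Q=\mathsf P^{-p}$ and
$$\gamma=\alpha(1-p)=\psi(-p),\qquad\hat C=\mathsf E^{\mathsf Q}e^{pS_\infty},\qquad K=\frac{\alpha\,C\,\hat C\,e^{-pc}}{p(1-p)\,\kappa'(p)\,\rho(p)}.\tag{4.1}$$
Since $\mathsf E^{\mathsf Q}e^{pX_n}=e^{-\gamma n}$, the argument following (2.7) shows that $\hat C<\infty$. We call $L$ *lattice* if it takes all its values in $d\mathbb Z$ for some $d>0$. This can happen only when $L$ is compound Poisson.

THEOREM 2. *Suppose that $0<\alpha,\beta<\infty$.*

(i) *As $u\to\infty$, $b(u)=\alpha u+c+o(1)$.*

(ii) *As $T\to\infty$, $e^{-\gamma T}V_T$ stays bounded away from zero and infinity. The rule*
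$$\tilde\tau=\inf\{t:M_t/Z_t>e^{\alpha(T-t)+c}\}\wedge T$$
*satisfies $\mathsf E(M_T/Z_{\tilde\tau})/V_T\to1$.*

(iii) *If $L$ is not lattice, then $e^{-\gamma T}V_T\to K$.*

PROOF. Let $g(z)=\beta e^z-\alpha C$, and let $w$ be the function of Lemma 2 with $q=\alpha$. Its threshold is the constant $c$ of (2.8).

1\. *The limit of $H$.* Almost surely $S_u/u\to(\mathsf EX_1)^+$, which is less than $\alpha$ by Jensen's inequality. So $S_u-\alpha u\to-\infty$. From $e^{x\vee s}=e^x+e^s-e^{x\wedge s}$, (2.7) and (2.3) we obtain
$$e^{-\alpha u}G(u,\alpha u+z)\to e^z+C,\qquad g_u(z):=e^{-\alpha u}H(u,\alpha u+z)\to g(z).\tag{4.2}$$
Both limits are locally uniform, by monotonicity in $z$. By (3.7),
$$-(\alpha+\beta)C\le g_u(z)\le(\alpha+\beta)e^z.\tag{4.3}$$

2\. *The limit of $b$.* Put $k(u)=b(u)-\alpha u$, and let $z<c$. Truncating the optimal time of Lemma 2, we find a bounded $\tau$ with $\mathsf E\int_0^\tau e^{-\alpha t}g(z+L_t)\,dt<0$. For large $u$,
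$$e^{-\alpha u}W(u,\alpha u+z)\le\mathsf E\int_0^\tau e^{-\alpha t}g_{u-t}\big(z+L_t+(S_t-\alpha u-z)^+\big)\,dt.\tag{4.4}$$
By (4.2) and (4.3), the right side has a negative limit. Hence $\liminf k(u)\ge c$.

Suppose that $k(u_n)\ge c+2d$ for some $d>0$ and $u_n\to\infty$. Take $u=u_n+d/\alpha$. As $b$ is nondecreasing, $k(u-r)\ge c+d$ for $0\le r\le d/\alpha$. The first term in the maximum in (3.1) gives
$$Y^{b,u,b(u)}_t-\alpha(u-t)\ge\min_{r\le t}k(u-r)+L_t-\overline L_t.$$
Multiply (3.4) by $e^{-\alpha u}$ and apply Fatou's lemma, using (4.3). This gives
$$0\ge\mathsf E\int_0^\infty e^{-\alpha t}g\big(c+d\,I(t\le d/\alpha)+L_t-\overline L_t\big)\,dt>w(c)=0.$$
The contradiction proves (i).

3\. *The value near the boundary.* For fixed $t$ and large $u$, the first term in the maximum in (3.1) is the larger. By (i),
$$Y_t^{b,u,\alpha u+z}-\alpha(u-t)\to L_t+\min(z,c-\overline L_t).$$
The left side is at most $c+c_0$. Write $\phi(z)=1\wedge e^z$. From $V=G+J_b$, dominated convergence and (2.6), we get
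$$v_u(z):=e^{-\alpha u}V(u,\alpha u+z)\to v(z):=e^z+C+w(z)=e^z+C\,\mathsf E\phi(z+\overline L_{e_\alpha}-c).\tag{4.5}$$
The convergence is locally uniform, by monotonicity.

Let $e^{\alpha u}\tilde v_u(z)$ be the cost, starting from $(u,\alpha u+z)$, of stopping when the drawdown first exceeds $\alpha(u-t)+c$, or at time $u$ if it does not. By (2.5), $\tilde v_u(z)$ is $e^{-\alpha u}G(u,\alpha u+z)$ plus the right side of (4.4) evaluated at this stopping time. Before that time the integrand is bounded by $Ae^{-\alpha t}$. For fixed $n<u$, on the event $\{S_n\le\alpha u+z\}$ the rule agrees up to time $n$ with the optimal rule of Lemma 2. Letting $u\to\infty$ and then $n\to\infty$ shows that $\tilde v_u\to v$ locally uniformly. We also have
$$0\le v_u(z)\le\tilde v_u(z)\le e^z+A.\tag{4.6}$$

4\. *Change of measure.* We use the exponential tilting familiar from Cramér's estimate (cf. [5]). Fix $\ell<\min(-c_0,c)$, and take $T$ so large that $a=\alpha T+\ell>0$. Put
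$$N_t=Y^0_t+\alpha t=S_t+L_t,\qquad\tau_a=\inf\{t:N_t>a\},\qquad O_a=N_{\tau_a}-a\ge0.$$
Then $0<\tau_a\le a/\alpha<T$. By (3.3) and the choice of $\ell$, we have $\tau_a\le\tau_b(T,0)\wedge\tilde\tau$. The martingale property of $V$ gives
$$V_T=\mathsf E\big(e^{\alpha(T-\tau_a)}v_{T-\tau_a}(\ell+O_a)\big).$$
The density process of $\mathsf Q$ is $e^{pL_t-\alpha t}$, and $L_{\tau_a}=a+O_a-S_{\tau_a}$. Hence
$$e^{-\gamma T}V_T=\mathsf E^{\mathsf Q}\big(e^{pS_{\tau_a}}e^{-p(\ell+O_a)}v_{T-\tau_a}(\ell+O_a)\big).\tag{4.7}$$
By the strong Markov property, the same formula with $\tilde v$ in place of $v$ holds for the cost of $\tilde\tau$.

Since $\psi$ is convex and $\psi(-p)>\psi(0)$, the $\mathsf Q$-mean $\psi'(-p)$ of $X_1$ is negative. So under $\mathsf Q$ the process $S$ is eventually constant, and $L_1$ has finite mean $\kappa'(p)>\alpha$. It follows that $\tau_a/T\to\alpha/\kappa'(p)\in(0,1)$. In particular, $\tau_a\to\infty$ and $T-\tau_a\to\infty$, $\mathsf Q$-a.s.

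5\. *The overshoot.* We claim that, for all $a>0$ and $y\ge0$,
$$\mathsf E^{\mathsf Q}\big(e^{pS_{\tau_a}+(1-p)O_a}I(O_a>y)\big)\le A\,\mathsf E\big(e^{R_1}I(\alpha+R_1>y)\big).\tag{4.8}$$
The left side equals $e^{pa}\mathsf E(e^{-\alpha\tau_a+O_a}I(O_a>y))$. Let $R^{(n)}$ be the range of $X$ over $[n,n+1]$, with $R^{(-1)}=0$. On $\{n<\tau_a\le n+1\}$ we have $N_n\le a$ and $O_a\le N_n-a+\alpha+R^{(n)}$. As $R^{(n)}$ is independent of $\mathcal F_n$, it suffices to prove
$$\sum_{n\ge0}e^{-\alpha n}\mathsf E\phi(N_n-a)\le Ae^{-pa}.\tag{4.9}$$

Under $\mathsf Q$ the random walk $(L_j)$ is transient, so its expected number of visits to a unit interval is bounded uniformly in the interval. The function $e^{-pz}\phi(z)$ decays exponentially in both directions. Therefore, for all $z\in\mathbb R$,
$$\sum_{j\ge0}e^{-\alpha j}\mathsf E\phi(z+L_j)=e^{pz}\sum_{j\ge0}\mathsf E^{\mathsf Q}\big(e^{-p(z+L_j)}\phi(z+L_j)\big)\le Ae^{pz}.$$
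Next,
$$N_n\le\max_{0\le i\le n}\big(R^{(i-1)}+\alpha i+L_n-L_i\big),$$
and $R^{(i-1)}$ is independent of $L_n-L_i$. Bound $\phi$ of the maximum by the sum over $i$, and sum first over $j=n-i$. The left side of (4.9) is then at most
$$A\sum_{i\ge0}e^{-\alpha i}\,\mathsf Ee^{p(R_1+\alpha i-a)}=Ae^{-pa}\,\mathsf Ee^{pR_1}\sum_{i\ge0}e^{-\gamma i}.$$
This proves (4.9), and hence (4.8).

6\. *The order of growth.* Put $\Psi(z)=e^{-pz}v(z)$. On $\{O_a\le y\}$ use Step 3 and domination by $e^{pS_\infty}$. On $\{O_a>y\}$ use (4.6) and (4.8). Letting $T\to\infty$ and then $y\to\infty$ in (4.7), we obtain
$$e^{-\gamma T}V_T=\mathsf E^{\mathsf Q}\big(e^{pS_{\tau_a}}\Psi(\ell+O_a)\big)+o(1).\tag{4.10}$$
The same holds for $e^{-\gamma T}\mathsf E(M_T/Z_{\tilde\tau})$. The expectation in (4.10) is bounded above, by (4.8) and $\hat C<\infty$. It is at least $e^{(1-p)\ell}$, because $v(z)\ge e^z$. This proves (ii).

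7\. *The constant.* For a nonlattice Lévy process with finite positive mean, the overshoot over a level converges in law as the level tends to infinity. See [6, Lemmas 2 and 3], and [10, Chapter XI] for the compound Poisson case. Let $O_\infty$ have this limit law for $L$ under $\mathsf Q$.

On $\{S_\infty=S_n,\ \tau_a>n\}$, the variable $O_a$ is the overshoot of $L_{n+\cdot}-L_n$ over $a-N_n$. The $\mathsf Q$-probability of this event tends to one as $a\to\infty$ and then $n\to\infty$. Conditioning on the path up to time $n$, we conclude that $(S_{\tau_a},O_a)$ converges in law to $(S_\infty,O_\infty)$ with independent coordinates. By (4.8) and (4.10), $\mathsf Ee^{(1-p)O_\infty}<\infty$ and
$$e^{-\gamma T}V_T\to\hat CK_0,\qquad K_0=\mathsf E\Psi(\ell+O_\infty).$$

Since $V_T$ does not involve $\ell$, neither does $K_0$. Write $\Psi(z)=e^{(1-p)z}+\Psi_0(z)$. Then $\mathsf E\Psi_0(\ell+O_\infty)$ tends to $K_0$ as $\ell\to-\infty$, and by (4.5) it is at most $Ce^{-p\ell}$ for every real $\ell$. Consequently
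$$K_0=\lim_{\varepsilon\downarrow0}\varepsilon\int_{\mathbb R}e^{\varepsilon\ell}\,\mathsf E\Psi_0(\ell+O_\infty)\,d\ell=\lim_{\varepsilon\downarrow0}\varepsilon\,\mathsf Ee^{-\varepsilon O_\infty}\int_{\mathbb R}e^{\varepsilon z}\Psi_0(z)\,dz.$$
With $\theta=p-\varepsilon$, (4.5) and the Wiener–Hopf factorization give
$$\int_{\mathbb R}e^{\varepsilon z}\Psi_0(z)\,dz=\frac{Ce^{-\theta c}}{\theta(1-\theta)}\,\mathsf Ee^{\theta\overline L_{e_\alpha}}=\frac{Ce^{-\theta c}}{\theta(1-\theta)}\cdot\frac{\alpha}{(\alpha-\kappa(\theta))\rho(\theta)}.$$
Since $(\alpha-\kappa(p-\varepsilon))/\varepsilon\to\kappa'(p)$, we find $\hat CK_0=K$. □

REMARK 3 (*The gain from observing the price*). Selling at a fixed date $t$ costs at least
$$\max\big(e^{\beta t},e^{\alpha(T-t)}\big)\ge e^{\alpha\beta T/(\alpha+\beta)}.$$
Strict convexity gives $\alpha=\kappa(p)<p(\alpha+\beta)$, that is, $\gamma<\alpha\beta/(\alpha+\beta)$. So the optimal rule is exponentially better than all fixed dates. In particular, a deterministic date is optimal for every horizon if and only if $\alpha\le0$ or $\beta\le0$.

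REMARK 4 (*Geometric Brownian motion*). Here $\kappa(\theta)=\sigma^2\theta(1+\theta)/2$. The three variables entering the constants are exponential: $-\underline L_{e_\alpha}$ has rate $1+p$ under $\mathsf P$, $-\inf X$ has rate $1+p+p^2$ under $\mathsf P^1$, and $S_\infty$ has rate $1+p-p^2$ under $\mathsf Q$. Thus
$$\rho(\theta)=\frac{1+p}{1+p+\theta},\qquad C=\frac{1+p+p^2}{p+p^2},\qquad\hat C=\frac{1+p-p^2}{1-p^2}.$$
Substitution into (2.8) and (4.1) gives (1.2).

**5. The default problem.** In the model of [14], the horizon is an exponential time $e_q$ at which the price is multiplied by a recovery factor $\Gamma\in(0,1]$. Here $X$, $e_q$ and $\Gamma$ are independent. One minimizes
$$\mathsf E\Big(\frac{M_{e_q}}{Z_\tau}I(\tau<e_q)+\frac{M_{e_q}}{\Gamma Z_{e_q}}I(\tau\ge e_q)\Big)\tag{5.1}$$
over stopping times $\tau\le\infty$ of $X$. Theorem 2.2 of [14] identifies three regimes when $X$ has no positive jumps. Remark 2.2(V) there conjectures that this result, and its counterpart for the reciprocal criterion, hold for general Lévy processes under suitable integrability conditions. We prove the first of these two statements. Put
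$$\lambda=q\big(\mathsf E\Gamma^{-1}-1\big)\ge0,\qquad H_q(x)=\mathsf EH(e_q,x)+\lambda e^x.$$

THEOREM 3. *Suppose that $\alpha<q$, $\beta<q$ and $\mathsf E\Gamma^{-1}<\infty$. In problem (5.1):*

(i) *if $H_q(0)\ge0$, it is optimal to sell at once;*

(ii) *if $\beta+\lambda\le0$, it is optimal to hold until default;*

(iii) *otherwise, for some $x_*\in(0,\infty)$, it is optimal to sell as soon as $M_t/Z_t\ge e^{x_*}$.*

PROOF. Both $\mathsf Ee^{X_{e_q}}$ and $\mathsf Ee^{-X_{e_q}}$ are finite. By the Wiener–Hopf factorization, so are $\mathsf Ee^{S_{e_q}}$ and $\mathsf E\exp(Y^0_{e_q})$. Hence $H_q$ is continuous, $|H_q(x)|\le Ae^x$, and the integrals below converge absolutely. Apply (2.5) to $\tau\wedge u$, integrate against $qe^{-qu}du$, and add the extra loss at default. This shows that (5.1) equals
$$\mathsf Ee^{S_{e_q}}+\mathsf E\int_0^\tau e^{-qt}H_q(Y^0_t)\,dt.\tag{5.2}$$

If $\alpha\le0$, then $H_q\ge0$. If $\alpha>0$, then $e^{-x}H_q(x)$ is nondecreasing by (2.3). In either case $H_q(0)\ge0$ implies $H_q\ge0$, which proves (i).

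If $\beta+\lambda\le0$, then $\beta\le0$ and $H\le\beta G\le\beta e^x$. So $H_q\le0$, which proves (ii).

In the remaining case, the function $\beta\,\mathsf EG(e_q,x)+\lambda e^x$ has right derivative $e^x(\beta\,\mathsf P(S_{e_q}\le x)+\lambda)\ge0$. By (2.4), $H_q$ is nondecreasing and $H_q(x)\ge(\beta+\lambda)e^x-A$. As in Step 3 of the proof of Theorem 1,
$$W_q(x)=\inf_\tau\mathsf E\int_0^\tau e^{-qt}H_q(Y^x_t)\,dt$$
is continuous and nondecreasing, and $W_q(0)<0$. It vanishes for large $x$, by Lemma 2 applied to $-X$. Thus $\{W_q=0\}=[x_*,\infty)$ with $0<x_*<\infty$.

The process $e^{-qt}W_q(Y^0_t)+\int_0^te^{-qr}H_q(Y^0_r)\,dr$ is a martingale up to the first entry of $Y^0$ into this set. Since $W_q$ is bounded, letting $t\to\infty$ shows that the entry time is optimal. □

By (5.2), $H_q(0)$ is the right derivative at zero of the cost of a deterministic wait, denoted $J_{\mathrm I}$ in [14]. The condition $\beta+\lambda\le0$ is equivalent to $\mathsf E(\Gamma Z_{e_q})^{-1}\le Z_0^{-1}$. The three regimes are therefore separated by the same conditions as in [14, Theorem 2.2].
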